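# CONSERVATIVE ESTIMATION OF THE EXPLANATORY POWER OF COVARIATES: OPTIMAL RATES FOR DISTRIBUTION-FREE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

The leave-one-out estimator behind the nonparametric $R$-squared of Doksum and Samarov has a property that needs no smoothness: on average, it never overestimates the second moment of the regression function. We ask how accurate an estimator with this property can be, and how tight a lower confidence bound for $R$-squared can be if it is valid for every distribution on $[0,1]^d\times[-1,1]$. Accuracy is measured when the regression function has Hölder smoothness $s$ and the design density, bounded away from zero, has smoothness $\gamma$. We prove a lower bound for all $s$ and $\gamma$, and attain it up to a constant whenever $\gamma\ge\frac12\min(s,d/4)$. In this range the root-$n$ rate is possible if and only if $s\ge d/4$. For $s<d/4$, the optimal exponent passes through four regimes as $\gamma$ grows, from $3s/(2s+d)$ to $4s/(4s+d)$. The last value is reached exactly when $\gamma\ge sd(7d+20s)/\{4(d^2+5sd+12s^2)\}$.

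*Key words and phrases.* Nonparametric $R$-squared, correlation ratio, one-sided inference, distribution-free confidence bound, minimax rate.

## 1. Introduction

Let $Y$ be a response, $\mathbf X$ a vector of $d$ random covariates and $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. The explanatory power of the covariates is measured by the correlation ratio

$$\eta^2=\frac{T-(EY)^2}{\operatorname{Var}(Y)},\qquad T=Em^2(\mathbf X).\tag{1.1}$$

Doksum and Samarov (1995) estimated a weighted version of $T$ by averaging $2Y_i\hat m(\mathbf X_i)-\hat m^2(\mathbf X_i)$, where $\hat m$ is a kernel estimator computed without the $i$th observation. They obtained the root-$n$ rate when the design density $f$ and the product $mf$ have smoothness $d+1$. Their formula (2.19) reads

$$E\hat T=T-\mathrm{MISE},\tag{1.2}$$

and they used it to account for a negative bias in simulations.

The sign in (1.2) is also an advantage. The identity holds whether or not the smoothness assumptions do, so a failure of these assumptions cannot cause an overstatement of $T$ on average. Its disadvantage is the size of the bias. For $m$ of smoothness $s$, the worst-case MISE is at least of order $n^{-2s/(2s+d)}$ [Stone (1982)].

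We determine how much this error can be reduced while the protection is kept. We require one-sided validity under *every* distribution on $[0,1]^d\times[-1,1]$, and we measure accuracy on a smoothness class. The answer is the same for estimators of $T$ and for lower confidence bounds on $\eta^2$. It depends on the smoothness of the design, and it can be worse, by a power of $n$, than the minimax rate of unrestricted estimation.

Section 2 states the results. Section 3 constructs the optimal procedures from a polynomial minorant of the integrated square error which is valid even for singular designs. Section 4 gives the example behind the lower bound. Proofs are in Section 5.

One-sided inference for nonparametric functionals was studied by Donoho (1988). Zhang and Janson (2020) gave lower confidence bounds for variable importance whose accuracy, as in (1.2), is governed by the mean square error of a fitted regression. Liu, Mukherjee and Robins (2020) bounded such an error from below by estimating one of its projections, an argument which is exact when the Gram matrix of the design is known. Lee and Barber (2021) used repeated covariate values for distribution-free inference on $m$. The double cross-fit estimator of Newey and Robins (2018) keeps the sign in (1.2) when its two fits are identically distributed. With undersmoothed fits and $s<d/4$, its error is of order $n^{-2s/d}$ up to logarithms; see also McClean, Balakrishnan, Kennedy and Wasserman (2024). For $s<d/4$, all the rates attained below are polynomially faster.

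Without a one-sided requirement, the benchmark for $s<d/4$ is $n^{-4s/(4s+d)}$ [Bickel and Ritov (1988), Birgé and Massart (1995), Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. Robins, Li, Tchetgen and van der Vaart (2008) attained it for $T$, up to a logarithm, under a condition on the design which holds whenever $\gamma\ge s$. Like Kerkyacharian and Picard (1996), they discard those terms of a multilinear expansion that smoothness makes negligible. We borrow this truncation, but must control the discarded terms from the data. Recent work on rough designs [Aronow and Lopatto (2026), Dobriban, Mukherjee, Robins and Wang (2026)] concerns two-sided estimation of a constant residual variance.

## 2. Optimal rates under a one-sided requirement

Let $\mathcal P$ be the set of all distributions of $(\mathbf X,Y)$ on $[0,1]^d\times[-1,1]$, and put $\eta^2=0$ if $Y$ is constant. We observe an i.i.d. sample of size $n$. An estimator $\hat T$ is *conservative* if

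$$E_P\hat T\le T(P)\quad\text{for all }P\in\mathcal P.\tag{2.1}$$

Fix $\alpha\in(0,1)$. A statistic $L$ is a *distribution-free lower bound* if

$$P\{L\le\eta^2(P)\}\ge1-\alpha\quad\text{for all }P\in\mathcal P.\tag{2.2}$$

Write $\|\cdot\|_{C^s}$ for the Hölder norm on the cube. It is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. For $s,\gamma>0$ and $M\ge2$, let $\mathcal S\subset\mathcal P$ be defined by the following conditions.

*Condition A.* $\|m\|_{C^s}\le M$.

*Condition B.* $\mathbf X$ has a density $f\ge1/M$ with $\|f\|_{C^\gamma}\le M$.

*Condition C.* $\operatorname{Var}(Y)\ge1/M$.

For $s>d/4$, put $\kappa=1/2$. For $s\le d/4$, put

$$\gamma_1=\frac{5sd}{4(s+d)},\qquad\gamma_2=\frac{sd(7d+20s)}{4(d^2+5sd+12s^2)},$$

so that $s\le\gamma_1\le\gamma_2<2s$, and define

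$$\kappa=\begin{cases}\dfrac{3s}{2s+d},&\gamma\le s,\\[2ex]\dfrac{6s\gamma}{4s\gamma+d(s+\gamma)},&s\le\gamma\le\gamma_1,\\[2ex]\dfrac{5sd+4\gamma d+36s\gamma}{3d^2+10sd+8\gamma d+24s\gamma},&\gamma_1\le\gamma\le\gamma_2,\\[2ex]\dfrac{4s}{4s+d},&\gamma\ge\gamma_2.\end{cases}\tag{2.3}$$

The expressions agree at the break points. Throughout, positive constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d,s,\gamma,M$ and $\alpha$.

**THEOREM 2.1.** *Let $s,\gamma>0$. For all large $n$, every conservative estimator $\hat T$ and every distribution-free lower bound $L$ satisfy*

$$\sup_{P\in\mathcal S}\{E_P(\hat T-T)^2\}^{1/2}\ge cn^{-\kappa},\qquad\sup_{P\in\mathcal S}E_P(\eta^2-L)_+\ge cn^{-\kappa}.$$

*This remains true if* (2.1) *and* (2.2) *are required only when $Y\in\{-1,1\}$ and $\mathbf X$ has a density with values in $[1/2,3/2]$.*

**THEOREM 2.2.** *Let $\gamma\ge\frac12\min(s,d/4)$. For every $n$, there are a conservative estimator $\hat T$ and a distribution-free lower bound $L$, constructed using $s$, $\gamma$ and $M$, such that*

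$$\sup_{P\in\mathcal S}\{E_P(\hat T-T)^2\}^{1/2}\le Cn^{-\kappa},\qquad\sup_{P\in\mathcal S}E_P(\eta^2-L)_+\le Cn^{-\kappa}.$$

**REMARK 2.1.** Doksum and Samarov give $f$ and $mf$ equal smoothness, which is the case $\gamma=s$. In our setting, a root-$n$ estimator whose bias has the sign in (1.2) then exists if and only if $s\ge d/4$.

**REMARK 2.2.** Let $s<d/4$. For $s\le\gamma<\gamma_2$, one-sided validity costs a power of $n$ relative to unrestricted estimation. For $\gamma\ge\gamma_2$, it costs nothing in rate. In the second regime, $\kappa=3\bar s/(2\bar s+d)$, where $\bar s$ is the harmonic mean of $s$ and $\gamma$. Table 1 gives an illustration.

TABLE 1. *Rate exponents for a Lipschitz regression function of eight covariates*

| Procedure | Exponent |
|---|---|
| Best estimator satisfying (1.2) | $1/5$ |
| Double cross-fitting | $1/4$ |
| Best conservative estimator, $1/2\le\gamma\le1$ | $3/10$ |
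| Best conservative estimator, $\gamma=\gamma_1=10/9$ | $5/16$ |
| Best conservative estimator, $\gamma\ge\gamma_2=38/29$ | $1/3$ |

**REMARK 2.3.** A wrong choice of $s$, $\gamma$ or $M$ affects accuracy only. Hence the largest of finitely many bounds $L$, with $\alpha$ divided among them, attains the corresponding rates simultaneously. Some restriction on the tails of $Y$ is needed for (2.2), since very rare and very large errors can make $\eta^2$ arbitrarily small [cf. Bahadur and Savage (1956)].

**REMARK 2.4.** For $\gamma<\frac12\min(s,d/4)$, Theorem 2.1 still applies, but we do not determine the optimal rate.

## 3. Construction of the estimator and the confidence bound

Hölder balls are nested up to a change of radius. For Theorem 2.2 we may therefore assume that $s\le d/4$ and $s/2\le\gamma\le\gamma_2$. We may also take $n$ large, since $\hat T=L=0$ is always valid.

**3.1. Three scales.** Put $r=n^{-\kappa}$ and

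$$\nu_2=\frac{\kappa d}{2s},\qquad\nu_1=\min\Big\{\nu_2,\frac{d(5+2\kappa)}{3(d+4s)}\Big\},\qquad\nu_0=3-2\kappa-\nu_1,\qquad A=rn^{2s\nu_1/d}.\tag{3.1}$$

Thus $A\le1$, with equality when $\nu_1=\nu_2$. For $\gamma\le s$, the three exponents coincide and do not depend on $\gamma$.

**LEMMA 3.1.** *Let $s\le d/4$ and $s\le\gamma\le\gamma_2$. Then:*

(i) $1\le\nu_0\le\nu_1\le\nu_2\le2-2\kappa$ *and* $s\nu_1+\gamma\nu_0=\kappa d$;

(ii) $rA^3\le n^{(3\nu_0-4)/2}$, *with equality if* $\nu_1<\nu_2$;

(iii) *if $\nu_1<\nu_2$, then* $(4-3\nu_0)/2<4\gamma/(2\gamma+d)$.

A cube of *level* $i$ is a member of the dyadic partition of $[0,1]^d$ into cubes of side $2^{-i}$. Put $i_k=\lceil(\nu_k/d)\log_2n\rceil$ for $k=0,1,2$. Fix $\vartheta\in(0,1)$, with $\vartheta>s/\gamma$ if $\gamma>s$, and let

$$j(i)=\min\{i,\ i_0+\lceil\vartheta(i_1-i)_+\rceil\}.$$

This is the level at which we resolve the design when the regression is resolved at level $i$. Let $i_*$ be the largest $i$ with $j(i)=i$. Then $i_0\le i_*\le i_1$. For $i>i_*$, the sequence $j(i)$ is nonincreasing and lies in $[i_0,i_*]$.

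**3.2. A polynomial minorant.** Take the sample size to be $2n$, which changes only constants. From the first half, compute pilot estimators which always satisfy

$$|\hat m|\le1,\qquad\|\hat m\|_{C^s}\le M,\qquad\hat f\ge1/M,\qquad\|\hat f\|_{C^\gamma}\le M,$$

and which, for $P\in\mathcal S$, satisfy with probability at least $1-n^{-3}$

$$\|\hat m-m\|_\infty\lesssim\delta_m=\Big(\frac{\log n}n\Big)^{s/(2s+d)},\qquad\|\hat f-f\|_\infty\lesssim\delta_f=\Big(\frac{\log n}n\Big)^{\gamma/(2\gamma+d)}.\tag{3.2}$$

These are the standard uniform rates [cf. Stone (1982)]. Piecewise polynomial least squares and projection estimators attain them with the stated probability, by Bernstein's inequality and a union bound. To enforce the constraints, replace each by the nearest member of a finite $1/n$-net, in the supremum norm, of the constraint set.

From now on we condition on the first half. By the calculation behind (1.2), what remains is to estimate $I=E(m-\hat m)^2(\mathbf X)$ from below.

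Partition $[0,1]^d$ into dyadic *blocks* of volume $N/n$, where $N\asymp\log^2n$. Fix a block $B$ of positive probability. Integrals without an indicated measure, the norm $\|\cdot\|$ of $L_2$ and volumes $|Q|$ will refer to Lebesgue measure on $B$, normalized to have mass one. Define

$$\omega=\hat f\Big/\!\int\hat f,\qquad F(d\mathbf x)=\frac{P(\mathbf X\in d\mathbf x\mid\mathbf X\in B)}{\omega(\mathbf x)},\qquad\mu=\omega^{1/2}(m-\hat m),\qquad dG=\mu\,dF.$$

Then $|\mu|\le2M$ and

$$I_B:=E\{(m-\hat m)^2(\mathbf X)\mid\mathbf X\in B\}=\int\mu^2\,dF.$$

Let $\ell=\lceil s+\gamma\rceil$. Let $G_i$ be the projection of $G$ on the functions that are polynomials of degree at most $\ell$ on each cube of level $i$. That is, $G_i$ is the member of this space with $\int pG_i=\int p\,dG$ for every $p$ in the space. Define $F_i$ from $F$ in the same way with degree $2\ell$, and $\bar F_i$ with degree zero. For some constant $C_1$ and every $P\in\mathcal P$,

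$$|G_i|\le C_1\bar F_i,\qquad|F_i|\le C_1\bar F_i,\qquad\bar F_i\le2^d\bar F_{i-1}.\tag{3.3}$$

Write

$$\Delta_i=G_i-G_{i-1},\qquad q_i=G_i^2-G_{i-1}^2,\qquad D_i=F_i-F_{j(i)},$$

$$w_i=1+\sum_{j=i_0}^{j(i)}\bar F_j,\qquad u=F_{i_0}-1,\qquad v=G_{i_2}-G_{i_1}.$$

The cubic $\int G_{i_2}^2(2-F_{i_2})$ equals $I_B-\int(G_{i_2}-\mu)^2dF$, so it never exceeds $I_B$. When $\gamma>s$, however, its unbiased estimator is too variable. We replace it by

$$\Psi_0=\int G_{i_*}^2(2-F_{i_*})+\sum_{i_*<i\le i_2}\int q_i(2-F_{j(i)})+\int v^2u.\tag{3.4}$$

Since $vG_{i_1}$ integrates to zero on each cube of level $i_1$, the last term cancels the most variable part of the sum:

$$\sum_{i_1<i\le i_2}\int q_i(2-F_{j(i)})+\int v^2u=\int(v^2-2vG_{i_1}u).\tag{3.5}$$

This identity also holds on any union of cubes of level $i_0$.

To restore the inequality, we subtract a penalty. Put

$$k_i=1+(i_1-i)_+,\qquad b_i=2^{-\gamma j(i)}+2^{id/4}n^{-1/2},\qquad\varepsilon_i=2^{si}b_i,$$

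and

$$\begin{aligned}\Lambda={}&\sum_{i_*<i\le i_2}\int(\varepsilon_i\Delta_i^2+\varepsilon_i^{-1}D_i^2)+\sum_{i_*<i\le i_1}\int w_i(\varepsilon_i\Delta_i^2+k_i^2D_i^2)\\&+1\{\nu_1<\nu_2\}\int(Av^2+A^{-3}u^4).\end{aligned}\tag{3.6}$$

For $\gamma\le s$, the sums are empty, $v=0$ and $\Lambda=0$.

**PROPOSITION 3.1.** *There is a constant $C_0$ such that $\Psi_B=\Psi_0-C_0\Lambda$ satisfies $\Psi_B\le I_B$ for every $P\in\mathcal P$ and every block of positive probability.*

**PROPOSITION 3.2.** *If $P\in\mathcal S$ and* (3.2) *holds, then $I_B-\Psi_B\lesssim r$.*

**3.3. The procedures.** Each of $F_i$, $\bar F_i$ and $G_i$ is linear in the conditional distribution of $(\mathbf X,Y)$ given $\mathbf X\in B$. Thus $\Psi_B$ is a polynomial of degree at most four in that distribution. Let $N_B$ be the number of observations of the second half that fall in $B$. When $N_B\ge4$, let $U_B$ be the unbiased $U$-statistic for $\Psi_B$ based on them. Put

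$$Z_B=\frac{N_B}n\,U_B\,1\{4\le N_B\le2MN\}.$$

**PROPOSITION 3.3.** *For every sample, $|Z_B|\lesssim N^4r^2$. If $P\in\mathcal S$ and $N_B\ge N/(2M)$, then $\operatorname{Var}(U_B\mid N_B)\lesssim nr^2/N$.*

With sample averages taken over the second half, our estimator is

$$\hat T=\frac1n\sum\{2Y_i\hat m(\mathbf X_i)-\hat m^2(\mathbf X_i)\}+\sum_BZ_B.\tag{3.7}$$

For the confidence bound, let $\bar e=n^{-1}\sum\{Y_i-\hat m(\mathbf X_i)\}^2$, and let $s_Y^2$ be the sample variance. By Chebyshev's inequality, we can choose $a_n=Cn^{-1/2}$ so that, for every $P\in\mathcal P$, each of

$$|\bar e-E\bar e|,\qquad|s_Y^2-\operatorname{Var}(Y)|,\qquad\Big|\sum_B\frac{N_B}nI_B-I\Big|\tag{3.8}$$

exceeds $a_n$ with probability at most $\alpha/4$. Define

$$\hat I=\sum_B\Big(Z_B-\frac{Z_B^2}r\Big)-r\log\frac4\alpha-a_n,\qquad L=\Big(1-\frac{(\bar e+a_n-\hat I)_+}{s_Y^2-a_n}\Big)_+,\tag{3.9}$$

with $L=0$ if $s_Y^2\le a_n$.

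## 4. A least favorable example

We compare a weak, smooth signal present in every cube of a partition with a strong signal confined to rare cubes, on whose support the design density is raised. The raised density lowers $\eta^2$, and the two situations are hard to tell apart.

**EXAMPLE 4.1.** Let $s\le d/4$ and $s\le\gamma\le\gamma_2$. Fix nonzero functions $\phi,\psi\in C_c^\infty((0,1)^d)$, with integral zero and absolute value at most $1/2$, such that $\phi=1/2$ on $Q_0=[1/4,3/8]^d$. Choose dyadic numbers

$$h_0\asymp n^{-\nu_0/d},\qquad h_1\asymp n^{-\nu_1/d},\qquad h_1\le h_0/8.$$

Partition $[0,1]^d$ into cubes $Q$ of side $h_0$, and let $\phi_Q$ be $\phi$ translated and dilated to $Q$. Divide the copy of $Q_0$ in $Q$ into cubes of side $h_1$, carrying copies $\psi_{Q,l}$ of $\psi$. On $Q$, put

$$f=1+\theta_Q\phi_Q,\qquad g=a_Q\sum_l\sigma_{Q,l}\psi_{Q,l}.$$

Let $(\mathbf X,Y)$ have density $\{f(\mathbf x)+yg(\mathbf x)\}/2$ for $y=\pm1$. Then $m=g/f$, $EY=0$ and $\eta^2=T$.

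The $\sigma_{Q,l}$ are independent uniform signs. Independently of them, the pairs $(\theta_Q,a_Q)$ are i.i.d. With $p=\epsilon h_1^{2s}$ and $\epsilon$ small, their law is one of the following.

- Under $\pi_0$, the pair equals $(A,1)$, $(-A,0)$ or $(0,0)$, with probabilities $p$, $p$ and $1-2p$.
- Under $\pi_1$, it equals $(\pm A\sqrt{2p},\sqrt p)$, each with probability $1/2$.

For any prior $\pi_k$, write $\mathbb P_k$ for the resulting distribution of the sample and $t_k$ for the prior mean of $T$.

**PROPOSITION 4.1.** *For every sufficiently small fixed $\epsilon$ and all large $n$, the prior $\pi_1$ is supported on $\mathcal S$, and*

$$t_1-t_0\gtrsim\epsilon r,\qquad\operatorname{Var}_{\pi_k}(T)=o(r^2)\quad(k=0,1),\qquad\chi^2(\mathbb P_0\|\mathbb P_1)\lesssim\epsilon^2.\tag{4.1}$$

The break at $\gamma_1$ has a simple source. For $\gamma\le\gamma_1$, the rare cubes can have a design perturbation of order one. Beyond $\gamma_1$, this would be revealed by quadruples of nearby design points, and $A$ must shrink. The term $\int u^4$ in (3.6) uses these quadruples.

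## 5. Proofs

**PROOF OF LEMMA 3.1.** Write $s'=s/d$ and $\gamma'=\gamma/d$. On $[s,\gamma_2]$, the exponent $\kappa$ is strictly increasing in $\gamma$. It equals $10s'/(3+8s')$ at $\gamma_1$ and $4s'/(1+4s')$ at $\gamma_2$.

The inequality $\kappa\le4s'/(1+4s')$ is the same as $\nu_2\le2-2\kappa$, which gives $\nu_0\ge1$. Also, $\nu_1=\nu_2$ if and only if $\kappa\le10s'/(3+8s')$, that is, $\gamma\le\gamma_1$. Substituting the two expressions for $\nu_1$ into

$$s'\nu_1+\gamma'(3-2\kappa-\nu_1)=\kappa$$

and solving for $\kappa$ gives the second and third lines of (2.3). This proves the identity in (i).

If $\gamma\le\gamma_1$, then $\nu_0=\kappa/(2\gamma')\le\nu_1$. Otherwise, $\nu_0\le\nu_1$ is equivalent to $36s'-1\le\kappa(10+24s')$. It suffices to check this at $\kappa=10s'/(3+8s')$, where it reduces to $16s'^2\le1$.

The inequality in (ii) is equivalent to $\nu_1\le(5+2\kappa)/(3+12s')$, with the same case of equality. For (iii), put $z=(4-3\nu_0)/2$. Equality in (ii), together with $\gamma<2s$ and $\nu_0\le\nu_1$, gives

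$$z=4\gamma'\nu_0-2s'\nu_1<3\gamma'\nu_0=\gamma'(4-2z).\qquad\square$$

We record two consequences for the case $\gamma>s$, in which necessarily $s<d/4$:

$$\varepsilon_i\lesssim1\quad(i_*<i\le i_2),\qquad\sum_{i_*<i\le i_2}k_i2^{-si}b_i\lesssim r.\tag{5.1}$$

By Lemma 3.1(i), $2^{-2\gamma i_0}\lesssim r$, $2^{i_2d/2}/n\lesssim r$ and $2^{-2si_2}\asymp r$. This gives the first claim. For the second, $2^{-si-\gamma j(i)}$ is at most a constant times $r2^{-(\vartheta\gamma-s)(i_1-i)}$ for $i\le i_1$, and $r2^{-s(i-i_1)}$ for $i>i_1$. The remaining terms $2^{i(d/4-s)}n^{-1/2}$ increase geometrically to a value of order at most $r$ at $i_2$.

**PROOF OF PROPOSITION 3.1.** We compare $\Psi_0$ with the cubic minorant for a partition adapted to $F$. Write $\|\cdot\|_Q$ for the $L_2$ norm restricted to $Q$, and $\|h\|_w^2=\int wh^2$.

Let $\Omega$ be the union of the cubes of level $i_0$ on which $\bar F_{i_0}\le2$. Put $\Omega_i=B$ for $i\le i_1$ and $\Omega_i=\Omega$ for $i>i_1$. For $i>i_*$, the weights $w_i$ are nonincreasing in $i$ and constant on cubes of level $i_*$. For $i>i_1$, we have $w_i\le3$ on $\Omega$.

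Call a cube of level $k$, where $i_*\le k<i_2$, *heavy* if $\bar F_k>2C_1w_{k+1}$ on it. Let $H_i$ be the union of the heavy cubes of levels less than $i$, and let $O_i=\Omega_i\setminus H_i$. The sets $O_i$ decrease, and $O_i$ is a union of cubes of level $i-1$. Hence

$$t=G_{i_*}+\sum_{i_*<i\le i_2}\Delta_i1_{O_i}$$

is the projection of $G$ on the piecewise polynomials of a dyadic partition. This is a stopping rule in the manner of Calderón and Zygmund (1952). In particular, $\int t\,dG=\int t^2$ and $t^2=G_{i_*}^2+\sum q_i1_{O_i}$. With $R=\int(t-\mu)^2dF$, it follows that

$$I_B=R+\int G_{i_*}^2(2-F_{i_*})+\sum_i\int_{O_i}q_i(2-F_i).$$

Using (3.4), and (3.5) on $\Omega^c$, we obtain

$$\begin{aligned}\Psi_0-I_B={}&-R+\sum_i\int_{\Omega_i\cap H_i}q_i(2-F_{j(i)})+\sum_i\int_{O_i}q_iD_i\\&+\int_\Omega v^2u+\int_{\Omega^c}(v^2-2vG_{i_1}u).\end{aligned}\tag{5.2}$$

*The first sum.* Let $Q$ be a maximal heavy cube of level $k<i$. On $Q$, we have $\bar F_k>2C_1w_i\ge2|F_{j(i)}|$. Since $\bar F_k$ is the average of $F_i$ over $Q$, this gives $\|F_i\|_Q\ge2\|F_{j(i)}\|_Q$, and so $\|F_i\|_Q\le2\|D_i\|_Q$. By (3.3),

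$$\|G_i\|_Q+\|G_{i-1}\|_Q\lesssim\|\bar F_{i-1}\|_Q\le\|F_i\|_Q\le2\|D_i\|_Q.$$

Therefore

$$\int_Q|q_i(2-F_{j(i)})|\lesssim w_i\|\Delta_i\|_Q\|D_i\|_Q\lesssim w_i\|D_i\|_Q^2.$$

Sum over $Q\subset\Omega_i$. For $i\le i_1$, the last bound gives $\|D_i\|_{w_i}^2$. For $i>i_1$, the middle bound gives $\|\Delta_i\|\|D_i\|$. Thus the first sum in (5.2) is $\lesssim\Lambda$.

*The second sum.* On $O_i$, we have $\bar F_{i-1}\lesssim w_i$. For $i>i_1$, the functions $G_i$ and $G_{i-1}$ are therefore bounded there, and the term is $\lesssim\|\Delta_i\|\|D_i\|$.

For $i\le i_1$ they need not be bounded, and we use the term $-R$. Let $Q\subset O_i$ have level $i-1$, and put

$$\beta=\sup_Q(|G_i|+|G_{i-1}|),\qquad R_Q=\int_Q(t-\mu)^2dF.$$

On $Q$, both $G_i$ and $G_{i-1}$ are orthogonal projections of $t$. By the equivalence of norms on polynomials,

$$\beta^2|Q|\lesssim\int_Qt^2=\int_Qt\mu\,dF\lesssim F(Q)+\{R_QF(Q)\}^{1/2}.$$

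Since $F(Q)\lesssim w_i|Q|$, either $\beta^2\lesssim w_i$ or $\beta^2\lesssim(w_iR_Q/|Q|)^{1/2}$. Use $|q_i|\le\beta|\Delta_i|$ in the first case and $|q_i|\le\beta^2$ in the second. Then

$$\int_Q|q_iD_i|\lesssim w_i^{1/2}\|\Delta_i\|_Q\|D_i\|_Q+(w_iR_Q)^{1/2}\|D_i\|_Q.$$

Summing over $Q$ gives $\|\Delta_i\|_{w_i}\|D_i\|+R^{1/2}\|D_i\|_{w_i}$. The first of these products is at most $\varepsilon_i\|\Delta_i\|_{w_i}^2+\varepsilon_i^{-1}\|D_i\|^2$. For the second,

$$CR^{1/2}\sum_{i_*<i\le i_1}\|D_i\|_{w_i}-R\lesssim\Big(\sum_{i_*<i\le i_1}\|D_i\|_{w_i}\Big)^2\lesssim\sum_{i_*<i\le i_1}k_i^2\|D_i\|_{w_i}^2.$$

So the second sum minus $R$ is at most a constant times $\Lambda$.

*The terms containing $v$.* These vanish unless $\nu_1<\nu_2$. For $k=1,2$, let $e_k$ be the average of $|D_{i_k}|$ on cubes of level $i_k$, and put $e=e_1+e_2$. Then $\bar F_{i_k}\le C_1\bar F_{i_0}+e_k$. Since $D_{i_1}$ is a projection of $D_{i_2}$, (5.1) gives $\|e\|^2\le4\|D_{i_2}\|^2\lesssim\Lambda$.

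By (3.3), $|v|\lesssim\bar F_{i_0}+e$, so that $v^2\lesssim|v|^{3/2}\bar F_{i_0}^{1/2}+e^2$. Hence

$$v^2|u|\lesssim|v|^{3/2}|u|+e^2\ \text{ on }\Omega,\qquad v^2\lesssim|v|^{3/2}\bar F_{i_0}+e^2\ \text{ on }\Omega^c.$$

On a cube $Q\subset\Omega^c$ of level $i_1$,

$$\int_Q|vG_{i_1}u|\lesssim\bar F_{i_0}\bar F_{i_1}\int_Q|v|,\qquad\int_Q|v|\lesssim\bar F_{i_1}|Q|.$$

If $\bar F_{i_1}\le2C_1\bar F_{i_0}$, the first integral is $\lesssim\int_Q|v|\bar F_{i_0}^2$. Otherwise $\bar F_{i_1}\le2e_1$, and it is $\lesssim\int_Qw_{i_1}D_{i_1}^2$. The latter quantity is part of $\Lambda$ if $i_1>i_*$, and is zero if $i_1=i_*$.

Finally, Jensen's inequality gives $\int_{\Omega^c}\bar F_{i_0}^4\le16\int u^4$. Since $A\le1$, Young's inequality gives

$$|v|^{3/2}z+|v|z^2\lesssim Av^2+A^{-3}z^4\qquad(z\ge0).\tag{5.3}$$

Thus the last line of (5.2) is $\lesssim\Lambda$. $\square$

**PROOF OF PROPOSITION 3.2.** Now $F$ has a density $1+O(\delta_f)$ with bounded $C^\gamma$ norm, and $G$ has density $\mu+O(\delta_m\delta_f)$. We use the identity

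$$I_B-\Psi_0=\int(G_{i_2}-\mu)^2dF-\sum_{i_*<i\le i_2}\int q_iD_i-\int v^2u.\tag{5.4}$$

On a cube of level $i_2$, multiply the Taylor polynomials of $m-\hat m$ and $\omega^{1/2}$. This approximates $\mu$ by a polynomial of degree at most $\ell$, with error $O(2^{-si_2}+\delta_m2^{-\gamma i_2})$. The projections are bounded in the supremum norm, and $2^{-\gamma i_2}\lesssim\delta_f$. So the first term of (5.4) is $\lesssim r+\delta_m^2\delta_f^2$.

The exponent of $(\log n)/n$ in $\delta_m^2\delta_f^2$ is at least $4s/(2s+d)$ if $\gamma\ge s$. It is at least $2s/(2s+d)+s/(s+d)$ if $s/2\le\gamma<s$. In each case it exceeds $\kappa$, so $\delta_m^2\delta_f^2\lesssim r$. This completes the proof for $\gamma\le s$.

For $\gamma>s$, the density of $G$ has bounded $C^s$ norm. Therefore

$$|G_i|\lesssim1,\quad|\Delta_i|\lesssim2^{-si},\quad|D_i|\lesssim2^{-\gamma j(i)},\quad w_i\lesssim k_i,\quad|v|\lesssim2^{-si_1},\quad|u|\lesssim\delta_f.$$

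By (5.1), the sum in (5.4) and all terms of $\Lambda$ involving $\varepsilon_i$ total $O(r)$. Also,

$$\sum_{i_*<i\le i_1}k_i^2\int w_iD_i^2\lesssim r\sum_{i\le i_1}k_i^32^{-2\gamma\vartheta(i_1-i)}\lesssim r.$$

If $\nu_1<\nu_2$, then $A\int v^2\lesssim r$ by (3.1), and $A^{-3}\int u^4\lesssim A^{-3}\delta_f^4\lesssim r$ by Lemma 3.1(ii) and (iii). Since $v$ is bounded, (5.3) then gives $\int v^2|u|\lesssim r$. $\square$

**PROOF OF PROPOSITION 3.3.** After applying (3.5), expand $\Psi_B$ into monomials. Each is the integral of a product of $q\le4$ functions among $F_i$, $\bar F_i$ and $G_i$, at levels $l_1\ge\dots\ge l_q\ge i_0$. We count a constant as a monomial with $q=1$. Define the *noise level* $\xi$ of a monomial by

$$\xi^2=\frac1n\prod_{k=2}^q\frac{2^{l_kd}}n.$$

Let $K_l(\mathbf x,\mathbf x')$ equal $N2^{ld}/n$ when the two points share a cube of level $l$, and zero otherwise. The projection kernels at level $l$ are bounded by $CK_l$. The monomial is therefore the mean of a kernel in $q$ observations whose absolute value is at most

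$$C\int\prod_{k=1}^qK_{l_k}(\cdot,\mathbf X_k)=C\prod_{k=2}^qK_{l_k}(\mathbf X_1,\mathbf X_k)\lesssim N^3n\xi^2.\tag{5.5}$$

If $P\in\mathcal S$, the conditional design density is bounded. For a nonempty $J\subset\{1,\dots,q\}$, the conditional mean of the kernel given the observations in $J$ then satisfies the first bound in (5.5), with the product restricted to $J$. Its second moment is $\lesssim\prod_{k\in J\setminus\{\min J\}}(N2^{l_kd}/n)$. In Hoeffding's decomposition of the variance, this is multiplied by $O(N^{-|J|})$. Since $2^{l_kd}\ge n$ for all $k$, the $U$-statistic of the monomial has variance $\lesssim n\xi^2/N$.

Both assertions now follow from (5.5) and Minkowski's inequality, once we show that

$$\max\xi\lesssim r,\qquad\sum|\text{coefficient}|\,\xi\lesssim r.\tag{5.6}$$

There are three kinds of monomial.

(a) The monomials from $u^4$ occur only when $\nu_1<\nu_2$. They have coefficients $O(A^{-3})$ and $\xi\lesssim n^{(3\nu_0-4)/2}=rA^3$.

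(b) The other quadratic monomials with finest level $i$ have $\xi\le2^{id/2}/n$, and these numbers sum over $i\le i_2$ to $O(r)$. Their coefficients are bounded, except in $\varepsilon_i^{-1}\int D_i^2$. That term contributes $\lesssim\varepsilon_i^{-1}b_i^2=2^{-si}b_i$, and (5.1) applies.

(c) The other cubic monomials come from $\int vG_{i_1}u$ or from a term with index $i\in[i_*,i_1]$. Since $\nu_0+\nu_1=3-2\kappa$, the former have $\xi\lesssim r$. The latter have

$$\xi\lesssim2^{(i+j(i))d/2}n^{-3/2}\lesssim r2^{-(1-\vartheta)(i_1-i)d/2},$$

and for each $i$ their absolute coefficients total $O(k_i^3)$.

This proves (5.6). $\square$

**PROOF OF THEOREM 2.2.** *Validity.* Let $P\in\mathcal P$, and condition also on the block in which each observation falls. The $Z_B$ are then independent. By Proposition 3.1 and $I_B\ge0$, the conditional mean of $Z_B$ is at most $N_BI_B/n$. Hence $E\sum Z_B\le I$. The first term of (3.7) has mean $T-I$, so $\hat T$ is conservative.

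For large $n$, Proposition 3.3 gives $|Z_B|\le r/2$. We use the inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$, as in Cesa-Bianchi, Mansour and Stoltz (2007). Conditionally on the block memberships, it gives

$$E\exp\Big\{\sum_B\Big(\frac{Z_B}r-\frac{Z_B^2}{r^2}-\frac{N_BI_B}{nr}\Big)\Big\}\le1.$$

Combine Markov's inequality with (3.8). With probability at least $1-\alpha$, we have simultaneously

$$\hat I\le I,\qquad E\bar e\le\bar e+a_n,\qquad\operatorname{Var}(Y)\ge s_Y^2-a_n.$$

Since $\eta^2=1-(E\bar e-I)/\operatorname{Var}(Y)$ when $\operatorname{Var}(Y)>0$, this event implies $L\le\eta^2$.

*Accuracy.* Let $P\in\mathcal S$. Outside an event of probability $O(n^{-3})$, (3.2) holds and all counts lie in $[N/(2M),2MN]$. The exceptional event is negligible, because $\sum|Z_B|\le n$.

Off this event, Propositions 3.1 and 3.2 show that the conditional mean of $\sum Z_B$ is within $O(r)$ of $\sum N_BI_B/n$. The latter has mean $I$ and variance $O(1/n)$. By Proposition 3.3, the conditional variances of the $Z_B$ total

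$$O\Big(\frac nN\cdot\frac{N^2}{n^2}\cdot\frac{nr^2}N\Big)=O(r^2).$$

Their squared conditional means total $O\{(N/n)(\delta_m^2+r)^2\}=o(1/n)$. As $r\ge n^{-1/2}$, we conclude that

$$E\Big(\sum_BZ_B-I\Big)^2\lesssim r^2,\qquad E\sum_BZ_B^2\lesssim r^2.$$

These give $E(\hat T-T)^2\lesssim r^2$ and $E|\hat I-I|\lesssim r$. By Condition C, the denominator in (3.9) exceeds $1/(2M)$ except with probability $O(1/n)$. Hence $E(\eta^2-L)_+\lesssim r$. $\square$

**PROOF OF PROPOSITION 4.1.** Lemma 3.1(i) gives $Ah_1^s\asymp h_0^\gamma$. Under $\pi_1$, therefore, $\|f-1\|_{C^\gamma}\lesssim\sqrt\epsilon$. Within each $Q$, the density $f$ is constant on the support of $g$, so also $\|m\|_{C^s}\lesssim\sqrt\epsilon$. Thus $\pi_1$ is supported on $\mathcal S$.

With $c_\psi=8^{-d}\int\psi^2(\mathbf x)\,d\mathbf x$,

$$T=c_\psi h_0^d\sum_Q\frac{a_Q^2}{1+\theta_Q/2}.$$

Jensen's inequality gives $t_1\ge c_\psi p$, while $t_0=c_\psi p/(1+A/2)$. So $t_1-t_0\ge c_\psi pA/3\asymp\epsilon r$. Under either prior, $\operatorname{Var}(T)\lesssim ph_0^d=o(1/n)$.

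For the divergence we use the second-moment method [see Ingster and Suslina (2003)]. First let the sample size be Poisson with mean $2n$, so that different cubes $Q$ are independent. Put $\lambda_k=nh_k^d$, so that $\lambda_1\le\lambda_0\lesssim1$.

On one cube, the likelihood ratio with respect to $f=1$, $g=0$ is $W=\prod_i\{f(\mathbf X_i)+Y_ig(\mathbf X_i)\}$. Let $W_k$ be its mean under $\pi_k$, let $N_Q$ be the number of points, and let $E_*$ denote expectation under $f=1$, $g=0$. For large $n$, we have $W_1\ge2^{-N_Q}$. The divergence on this cube is thus at most $E_*\{2^{N_Q}(W_0-W_1)^2\}$.

For two values of the parameters, the Poisson product formula gives

$$E_*(2^{N_Q}WW')=\exp\Big(2\lambda_0+c_0\lambda_0\theta\theta'+c_1\lambda_1aa'\sum_l\sigma_l\sigma_l'\Big),$$

where $c_0=4\int\phi^2d\mathbf x\le1$ and $c_1=4\int\psi^2d\mathbf x\le1$. Averaging over the signs produces a power of $\cosh(c_1\lambda_1aa')$ with exponent at most $\lambda_0/\lambda_1$. As a series in $aa'$, this power has nonnegative coefficients, bounded by those of $\exp\{\lambda_0\lambda_1(aa')^2\}$.

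Write $\zeta_{jk}$ for the difference between the two prior means of $\theta^ja^{2k}$. The divergence on one cube is then at most

$$e^{2\lambda_0}\sum_{j,k\ge0}\frac{\lambda_0^j(\lambda_0\lambda_1)^k}{j!\,k!}\,\zeta_{jk}^2.\tag{5.7}$$

By construction, $\zeta_{01}=0$ and $\zeta_{j0}=0$ for $j\le3$. Moreover,

$$|\zeta_{j0}|\le2pA^4\quad(j\ge4),\qquad|\zeta_{j1}|\le pA\quad(j\ge1),\qquad|\zeta_{jk}|\le p\quad(k\ge2).$$

The sum of (5.7) over the $n/\lambda_0$ cubes is therefore at most a constant times

$$np^2A^8\lambda_0^3+np^2A^2\lambda_0\lambda_1+np^2\lambda_0\lambda_1^2.\tag{5.8}$$

The first term is $\asymp\epsilon^2(rA^3)^2n^{4-3\nu_0}\le\epsilon^2$, by Lemma 3.1(ii). The second is $\asymp\epsilon^2$, by (3.1). If $A=1$, the third is at most a constant times the second. If $A<1$, the first two terms have the same order, so $\lambda_1\asymp\lambda_0^2A^6\lesssim A^2$, and the same conclusion holds.

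Since $1+\chi^2$ is multiplicative over cubes, the divergence in the Poisson experiment is $O(\epsilon^2)$. It is the average, over the Poisson sample size, of the fixed-size divergences, and these are nondecreasing in the sample size. The Poisson size is at least $n$ with probability tending to one, so $\chi^2(\mathbb P_0\|\mathbb P_1)\lesssim\epsilon^2$. $\square$

**PROOF OF THEOREM 2.1.** Priors with the properties in Proposition 4.1 also exist in the remaining cases.

- If $s\le d/4$ and $\gamma<s$, use the priors for $\gamma=s$.
- If $s\le d/4$ and $\gamma>\gamma_2$, use the classical construction. Take $h_1\asymp n^{-2/(4s+d)}$ and $h_0=8h_1$, with $(\theta,a)=(0,0)$ under $\pi_0$ and $(0,\sqrt p)$ under $\pi_1$. Then $T$ is constant under each prior, $t_1-t_0\asymp p\asymp\epsilon r$, and the sum of (5.7) over cubes is $\lesssim n\lambda_1p^2\asymp\epsilon^2$.
- If $s>d/4$, take $f=1$ and $g=a\psi$, with $a=a_0$ under $\pi_0$ and $a=a_0+\epsilon n^{-1/2}$ under $\pi_1$, for a small constant $a_0>0$.

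In every case, $Y=\pm1$, $1/2\le f\le3/2$ and $\eta^2=T$. Put $\delta=t_1-t_0$, and fix $\epsilon$ so small that $\chi=\{\chi^2(\mathbb P_0\|\mathbb P_1)\}^{1/2}\le(1-\alpha)/2$. Then $\delta\gtrsim r$.

Let $\hat T$ be conservative, with root mean square error at most $\mathcal R$ on $\mathcal S$. Then $\mathbb E_0\hat T\le t_0$ and $\mathbb E_1\hat T\ge t_1-\mathcal R$. By the Cauchy–Schwarz inequality and (4.1),

$$\delta-\mathcal R\le\mathbb E_1\hat T-\mathbb E_0\hat T\le\chi\{\mathbb E_1(\hat T-t_1)^2\}^{1/2}\le\mathcal R+o(r).$$

Thus $\mathcal R\gtrsim r$.

Let $L$ satisfy (2.2). Since $\eta^2\le t_0+\delta/3$ with $\pi_0$-probability tending to one,

$$\mathbb P_0(L\le t_0+\delta/3)\ge1-\alpha-o(1).$$

The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\chi$, so the same event has $\mathbb P_1$-probability at least $(1-\alpha)/2-o(1)$. Under $\pi_1$, we have $\eta^2\ge t_1-\delta/3$ with probability tending to one. The $\pi_1$-average of $E_P(\eta^2-L)_+$ is therefore at least $\{(1-\alpha)/2-o(1)\}\delta/3\gtrsim r$. $\square$
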